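\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{A Short Proof of the Link between Discrete Sequential Nonatomic
Games and Large Finite Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Yang's theorem that a Markov equilibrium of a
finite-horizon nonatomic game is an approximate equilibrium of its large
finite counterparts. The hypotheses are Yang's. States and actions are
discrete, payoffs are bounded, and both payoffs and transitions are
continuous in the opponents' state-action distribution, uniformly in a
player's own state and action. Also, the opponents' starting empirical state
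distribution converges in probability to the nonatomic one. The proof consists
of one induction and one telescoping sum, and it never evaluates a
multi-period deviation in the nonatomic game. It covers deviations that use
the entire history of play and, under the corresponding hypotheses, the
discounted stationary case.

\medskip
\noindent{\bf Keywords: }Nonatomic Game; Mean-field Game;
$\epsilon$-Equilibrium

\noindent{\bf MSC Classification Codes: }91A07; 91A15; 91A16
\end{abstract}

\section{Introduction}\label{intro}

We prove by elementary means the main result of Yang \cite[Theorem 2]{Y17}.
It concerns multi-period games in which a player's payoff and next state
depend on his own state and action and on his \emph{environment}, the joint
distribution of the others' states and actions. With a continuum of players
the environment is deterministic. With $n$ players it is random, differs from
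player to player, and reacts to a deviation. Yang showed that an equilibrium
of the nonatomic game (NG) nevertheless leaves little regret when $n$ is large
and the opponents' states start out close in distribution to those of the NG.
Like him, we assume discrete spaces, bounded payoffs, and equi-continuous
dependence on the environment (Assumptions~\ref{a-g} and~\ref{a-f}).

There are two steps. Theorem~\ref{t-env} shows that all environments stay
near the NG's, whatever one player does. Its proof counts the opponents in one
state at a time. Proposition~\ref{p-tel} then sums the NG's one-period
equilibrium inequalities along the path of the \emph{finite} game. The sum
telescopes, and the environments account for the whole error.
Theorem~\ref{t-main}, the main result, follows at once.
Theorem~\ref{t-stat} is its discounted stationary version.

The chief saving is in the second step. The usual route shows that every
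deviation earns nearly the same in the two games, uniformly over deviations.
This is more than the theorem needs. An upper bound on a deviation's payoff is
enough, and the equilibrium value function supplies one directly.

Section~\ref{lit} discusses earlier proofs and the sources of our ideas.
Sections~\ref{ng} and~\ref{fin} set up the two games, Section~\ref{conv}
treats environments, and Section~\ref{equi} treats equilibria. The stationary
case is in Section~\ref{stat}, and Section~\ref{conc} concludes.
Appendices~\ref{app-a} to~\ref{app-c} hold the complete proof of the main
result.

\section{Literature Survey}\label{lit}

Schmeidler \cite{S73} studied single-period NGs, and Jovanovic and Rosenthal
\cite{JR88} studied the sequential games considered here. Yang \cite{Y17}
linked the latter to finite games in three stages. First, he propagated the
closeness of empirical distributions through one period. This used finite
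truncations, a grouping of players by state, and the
Dvoretzky--Kiefer--Wolfowitz inequality. Second, he proved by backward
induction that finite-game values converge to NG values uniformly over
deviations. Third, another induction took him from one-time to multi-period
deviations. A companion paper \cite{Y15} dealt with non-discrete spaces and
shock-driven dynamics.

Related results appear in the literature on mean-field games. Saldi,
Ba\c{s}ar, and Raginsky \cite{SBR18} treated discounted games on Polish spaces.
Cui and Koeppl \cite{CK21} gave a simplified proof for finite spaces and a
finite horizon. Yardim, Goldman, and He \cite{YGH24} obtained rates for finite
spaces and Lipschitz data. In these three works, initial states are
independent and identically distributed, and players interact through their
states only. Cont and Hu \cite{CH25} allowed state-action interaction and
deterministic initial states, and bounded the population's average regret for
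compact spaces and Lipschitz data. Guo and Lauri\`ere
\cite[Appendix A.2]{GL26} presented a proof for finite spaces and transitions
that do not depend on the environment, so that players evolve independently.

The closest proofs to ours are those of \cite{CK21} and \cite{YGH24}. Both
first control the empirical distribution by induction. Both then compare an
arbitrary deviating policy in the finite game with the same policy in the
limit game. We keep a version of the first part and dispense with the second.

Our tools are all known. Iterating a conditional law of large numbers is
standard for mean-field models; see Le Boudec, McDonald, and Mundinger
\cite{LMM07}, as well as \cite{SBR18,CK21,YGH24}. The passage from single
points to total variation is Scheff\'e's argument \cite{S47}. The telescoping
sum is the verification argument of dynamic programming. It is a close
relative of the performance-difference lemma of Kakade and Langford
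\cite{KL02} and the simulation lemma of Kearns and Singh \cite{KS02}; a
single-agent version is in \cite[Proposition 1.2]{GL26}. In continuous time,
Cardaliaguet, Delarue, Lasry, and Lions \cite{CDLL19} evaluated a limit value
function, the solution of the master equation, along finite-game paths. Our
contribution is to combine these tools so that Yang's theorem needs nothing
else. No result of the cited papers is invoked in our proofs.

\section{The Nonatomic Game}\label{ng}

\subsection{Primitives}

Periods run from $1$ to $\bar t$. The state space $S$ and the action space $X$
are \emph{discrete}: they are countable metric spaces whose distinct points
are at least $r$ apart, for some $r\in(0,1]$. The same then holds for
$U=S\times X$ under the maximum metric. We write $\cP(A)$ for the
distributions on a discrete space $A$. Following \cite{Y17}, $\kappa(a|b)$ is
the mass that a distribution $\kappa(a)$ puts on the point $b$.

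The payoff and the state transition of period $t$ are maps
\[
f_t:U\times\cP(U)\to[-\bar f_t,\bar f_t],\qquad
g_t:U\times\cP(U)\to\cP(S),
\]
where $\bar f_t$ is a finite constant. A player with state-action pair $u$ and
environment $\tau$ earns $f_t(u,\tau)$ and draws his next state from
$g_t(u,\tau)$.

\subsection{The Path of Environments}

A \emph{policy} is a sequence $\chi=(\chi_t)$ of maps $\chi_t:S\to\cP(X)$. The
NG $\Gamma(\sigma_1)$ starts from the state distribution $\sigma_1\in\cP(S)$.
When everyone follows $\chi$, its environments and state distributions are
defined by
\begin{equation}\label{flow}
\tau_t(s,x)=\sigma_t(s)\,\chi_t(s|x),\qquad
\sigma_{t+1}(s)=\sum_{u\in U}\tau_t(u)\,g_t(u,\tau_t|s).
\end{equation}
From now on $\sigma_1$ and $\chi$ are fixed, and hence so are all $\sigma_t$
and $\tau_t$.

\section{The $n$-player Game}\label{fin}

Let $n\geq2$, and let $u_{km}=(s_{km},x_{km})$ be player $m$'s state and
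action in period $k$. Player $m$'s environment and the state distribution of
player 1's opponents are, respectively,
\[
\mu_{km}=\frac1{n-1}\sum_{l\neq m}\delta_{u_{kl}},\qquad
\nu_k=\frac1{n-1}\sum_{l=2}^n\delta_{s_{kl}},
\]
where $\delta_a$ is the unit mass at $a$.

By symmetry, only player 1's deviations need attention. A \emph{play from
period $t$} is given by a triple $(s,\pi,\xi)$. Player 1 starts from
$s_{t1}=s$, and the vector $(s_{t2},\ldots,s_{tn})$ has law
$\pi\in\cP(S^{n-1})$. The \emph{rule} $\xi$ gives player 1's action
distribution in each period as a function of all players' past and present
states and past actions. Policies are special rules. Each period
$k=t,\ldots,\bar t$ has two stages.
\begin{itemize}
\item[(a)] Given the history through the period-$k$ states, actions are drawn
independently. Player 1 uses $\xi$, and player $m\geq2$ uses $\chi_k(s_{km})$.
\item[(b)] Given the history through the period-$k$ actions, next states are
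drawn independently, with $s_{k+1,m}$ coming from $g_k(u_{km},\mu_{km})$.
\end{itemize}
Player 1's expected payoff is
\[
J_{nt}(s,\pi,\xi)=\E\sum_{k=t}^{\bar t}f_k(u_{k1},\mu_{k1}).
\]
For a policy $\xi$, this is the $\pi$-average of the value $v_{nt}$ of
\cite{Y17}, whose defining recursion computes the same expectation one period
at a time.

\section{Convergence of Environments}\label{conv}

Let $\rho_A$ be the Prohorov metric on $\cP(A)$, and let $\varepsilon_a$ be
the empirical distribution of a vector $a$. The following definition and
assumptions are those of \cite{Y17}.

\begin{definition}\label{d-res}
A sequence $\pi_{n-1}\in\cP(S^{n-1})$ asymptotically resembles $\sigma^{n-1}$
if, for each $\epsilon>0$ and all large $n$,
\[
\pi_{n-1}\bigl(\{a\in S^{n-1}:\rho_S(\varepsilon_a,\sigma)<\epsilon\}\bigr)
>1-\epsilon.
\]
\end{definition}

\begin{assumption}\label{a-g}
For each $t$ and $\tau$, we have
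$\sup_{u\in U}\rho_S(g_t(u,\tau'),g_t(u,\tau))\to0$ as
$\rho_U(\tau',\tau)\to0$.
\end{assumption}

\begin{assumption}\label{a-f}
For each $t$ and $\tau$, we have
$\sup_{u\in U}|f_t(u,\tau')-f_t(u,\tau)|\to0$ as $\rho_U(\tau',\tau)\to0$.
\end{assumption}

It is easier to work with the total variation distance
\begin{equation}\label{tv}
\|p-q\|=\sup_{A'\subseteq A}|p(A')-q(A')|=\sum_{a\in A}(q(a)-p(a))^+.
\end{equation}
By Lemma~\ref{l-tv} in Appendix~\ref{app-a}, it can replace the Prohorov
metric in all three statements. Since it is bounded, Definition~\ref{d-res}
says exactly that $D(\pi_{n-1},\sigma)\to0$, where
\[
D(\pi,\sigma)=\sum_{a\in S^{n-1}}\pi(a)\,\|\varepsilon_a-\sigma\|.
\]

One random variable per period records how a play differs from the NG:
\[
\Delta_k=\max_{1\leq m\leq n}\Bigl\{|f_k(u_{km},\mu_{km})-f_k(u_{km},\tau_k)|
+\|g_k(u_{km},\mu_{km})-g_k(u_{km},\tau_k)\|\Bigr\}.
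\]

\begin{theorem}\label{t-env}
Let Assumptions~\ref{a-g} and~\ref{a-f} hold. Fix a period $t$ and nonnegative
numbers $d_n\to0$. Then, for $k=t,\ldots,\bar t$,
\[
\E\|\mu_{k1}-\tau_k\|\to0\quad\mbox{and}\quad\E\Delta_k\to0
\qquad\mbox{as }n\to\infty,
\]
uniformly over $n$-player plays $(s,\pi,\xi)$ from period $t$ with
$D(\pi,\sigma_t)\leq d_n$.
\end{theorem}

Here $\chi$ need not be an equilibrium, and the opponents' starting states
need be neither independent nor exchangeable. Uniformity in $s$ and $\xi$
takes no work. Player 1 enters the proof only as an atom of weight $1/(n-1)$
in the others' environments.

\section{Equilibria of the Two Games}\label{equi}

\subsection{Equilibria of the NG}

Set $V_{\bar t+1}=0$ and, for $t=\bar t,\ldots,1$,
\begin{align}
Q_t(u)&=f_t(u,\tau_t)+\sum_{y\in S}g_t(u,\tau_t|y)\,V_{t+1}(y),\label{q-def}\\
V_t(s)&=\sum_{x\in X}\chi_t(s|x)\,Q_t(s,x).\label{v-def}
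\end{align}
Thus $V_t(s)$ is what an NG player in state $s$ earns from period $t$ on by
following $\chi$. If he uses some $\xi_t$ in period $t$ and then returns to
$\chi$, he earns $\sum_x\xi_t(s|x)Q_t(s,x)$. Yang calls $\chi$ a \emph{Markov
equilibrium} of $\Gamma(\sigma_1)$ when no such one-time deviation pays, in
any period or state. Equivalently,
\begin{equation}\label{bellman}
Q_t(s,x)\leq V_t(s)\qquad\mbox{for all }t,\ s,\ x.
\end{equation}

\subsection{$\epsilon$-Equilibria of Finite Games}

For each $t$, let $\hat\pi_{n-1,t}\in\cP(S^{n-1})$ be a belief about the
opponents' states. Yang calls $\chi$ an \emph{$\epsilon$-Markov equilibrium}
of the $n$-player games, in the sense of these beliefs, when
\begin{equation}\label{goal}
J_{nt}(s,\hat\pi_{n-1,t},\chi)\geq J_{nt}(s,\hat\pi_{n-1,t},\xi)-\epsilon
\end{equation}
for every period $t$, state $s$, and policy $\xi$. The deviation may now last
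for any number of periods.

\subsection{The Main Result}

Put $C=1+2\sum_{t=1}^{\bar t}\bar f_t$. The next bound holds at every $n$ and
requires no continuity.

\begin{proposition}\label{p-tel}
Let $\chi$ be a Markov equilibrium of $\Gamma(\sigma_1)$. In every play
$(s,\pi,\xi)$ from period $t$,
\[
J_{nt}(s,\pi,\xi)-V_t(s)\leq C\sum_{k=t}^{\bar t}\E\Delta_k.
\]
When $\xi=\chi$, the same bound holds for the absolute value of the left-hand
side.
\end{proposition}

Up to the error controlled by Theorem~\ref{t-env}, then, no rule earns more
than $V_t(s)$, and $\chi$ earns that much.

\begin{theorem}[Yang {\cite[Theorem 2]{Y17}}]\label{t-main}
Let $S$ and $X$ be discrete, let payoffs be bounded, and let
Assumptions~\ref{a-g} and~\ref{a-f} hold. Let $\chi$ be a Markov equilibrium
of $\Gamma(\sigma_1)$, and let $\hat\pi_{n-1,t}$ asymptotically resemble
$\sigma_t^{\,n-1}$ for $t=1,\ldots,\bar t$. For every $\epsilon>0$ there is an
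$n_0$ such that, for all $n\geq n_0$, the policy $\chi$ is an
$\epsilon$-Markov equilibrium in the sense of these beliefs.
\end{theorem}

The threshold $n_0$ serves all periods, deviations, and states, including
states of zero probability under $\sigma_t$. The proof gives two further
conclusions. First, (\ref{goal}) holds for every rule $\xi$, so a deviator may
observe and remember all states and past actions. Second, when $S$ is finite,
the belief may be some $\hat\pi_{n-1,t}(s)$ that depends on player 1's state,
provided that it asymptotically resembles $\sigma_t^{\,n-1}$ for each $s$.
This is Yang's refinement \cite[Theorem 3]{Y17}.

\section{The Stationary Case}\label{stat}

Now let the horizon be infinite, with $f_t=\alpha^{t-1}f$ and $g_t=g$, where
$\alpha\in[0,1)$ and $|f|\leq\bar f$. Let one map $\chi:S\to\cP(X)$ be used in
every period. Suppose that $\sigma$ is invariant, so that (\ref{flow}) started
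from $\sigma$ yields constant sequences $\sigma_t=\sigma$ and $\tau_t=\tau$.

Let $V(s)$ be the discounted payoff from following $\chi$ in the constant
environment $\tau$, starting from $s$, and put
\[
Q(u)=f(u,\tau)+\alpha\sum_{y\in S}g(u,\tau|y)\,V(y).
\]
Conditioning on the first period gives $V(s)=\sum_x\chi(s|x)Q(s,x)$. The pair
$(\chi,\sigma)$ is a \emph{stationary Markov equilibrium} when no one-time
deviation pays, that is, when $Q(s,x)\leq V(s)$ for all $s$ and $x$. Write
$J_n^\infty(s,\pi,\xi)$ for player 1's expected discounted payoff in an
infinite play from period 1.

\begin{theorem}[Yang {\cite[Theorem 4]{Y17}}]\label{t-stat}
Let $S$ and $X$ be discrete, and let $g$ and the bounded payoff $f$ satisfy
Assumptions~\ref{a-g} and~\ref{a-f}. Let $(\chi,\sigma)$ be a stationary
Markov equilibrium, and let $\hat\pi_{n-1}$ asymptotically resemble
$\sigma^{n-1}$. For every $\epsilon>0$ and all large $n$,
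\[
J_n^\infty(s,\hat\pi_{n-1},\chi)\geq J_n^\infty(s,\hat\pi_{n-1},\xi)-\epsilon
\]
holds simultaneously for all states $s$ and policies $\xi$.
\end{theorem}

Here too the proof allows $\xi$ to be any rule.

\section{Concluding Remarks}\label{conc}

Of the three stages in the original proof, the first has become a variance
bound followed by dominated convergence. The second and third have been
replaced by a single telescoping sum. In particular, we neither use nor prove
the uniform convergence of values in \cite[Proposition 2]{Y17}. We also have
no need to couple the two games or to track the law of the deviator's state.
Discreteness is still used, in Lemma~\ref{l-tv} and in the point-by-point
count behind Theorem~\ref{t-env}. We have not addressed more general spaces,
rates of convergence, or the existence of NG equilibria.

\bigskip
\noindent{\bf\Large Appendices}
\appendix
\numberwithin{equation}{section}

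\section{An Elementary Lemma}\label{app-a}

Recall that $\rho_A(p,q)$ is the infimum of those $\eta>0$ for which
$p(A')\leq q((A')^\eta)+\eta$ for all $A'\subseteq A$. Here $(A')^\eta$ is the
open $\eta$-neighborhood of $A'$.

\begin{lemma}\label{l-tv}
Let $A$ be countable, with distinct points at least $r\in(0,1]$ apart. For
$p,q\in\cP(A)$ and bounded $h:A\to\mathbb R$,
\begin{itemize}
\item[(i)] $\rho_A(p,q)\leq\|p-q\|\leq\rho_A(p,q)/r$;
\item[(ii)] $|\sum_ah(a)(p(a)-q(a))|\leq(\sup h-\inf h)\,\|p-q\|$.
\end{itemize}
\end{lemma}

\begin{proof}
The first inequality in (i) holds because $A'\subseteq(A')^\eta$. For $\eta<r$
we have $(A')^\eta=A'$, so the two distances agree when $\rho_A(p,q)<r$.
Otherwise, $\|p-q\|\leq1\leq\rho_A(p,q)/r$. Part (ii) holds because the
positive and negative parts of $p-q$ each have mass $\|p-q\|$.
\end{proof}

\section{Proof for Section~\ref{conv}}\label{app-b}

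\begin{proof}[Proof of Theorem~\ref{t-env}]
Write $Y\approx Z$ when $\E|Y-Z|\to0$ uniformly over the plays in the
statement. An average of $n-1$ conditionally independent indicators has
conditional variance at most $1/(n-1)$. Hence
\begin{equation}\label{lln}
\mbox{such an average}\ \approx\ \mbox{its conditional mean}.
\end{equation}

Suppose that $\nu_k(y)\approx\sigma_k(y)$ for each $y\in S$. This is true at
$k=t$, where the expected difference is at most $d_n$. We derive both claims
for period $k$, and then the same supposition for $k+1$.

By (\ref{lln}) at stage (a), for each $(y,x)\in U$,
\[
\mu_{k1}(y,x)\approx\nu_k(y)\,\chi_k(y|x)\approx\sigma_k(y)\,\chi_k(y|x)
=\tau_k(y,x).
\]
With suprema taken over the plays, (\ref{tv}) now gives
\begin{equation}\label{scheffe}
\sup\E\|\mu_{k1}-\tau_k\|\leq
\sum_{u\in U}\sup\E\bigl(\tau_k(u)-\mu_{k1}(u)\bigr)^+\longrightarrow0.
\end{equation}
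Indeed, the $u$-th term tends to zero and is at most $\tau_k(u)$, so dominated
convergence applies.

Given $\eta>0$, the two assumptions and Lemma~\ref{l-tv}(i) supply a
$\delta>0$ such that $\Delta_k\leq\eta$ whenever
$\max_m\|\mu_{km}-\tau_k\|<2\delta$. Each $\mu_{km}$ arises from $\mu_{k1}$ by
moving at most one atom, so $\|\mu_{km}-\mu_{k1}\|\leq1/(n-1)$. Also,
$\Delta_k\leq2\bar f_k+1$. Once $1/(n-1)\leq\delta$, Markov's inequality
therefore yields
\[
\E\Delta_k\leq\eta+(2\bar f_k+1)\,\E\|\mu_{k1}-\tau_k\|/\delta.
\]
As $\eta$ is arbitrary, (\ref{scheffe}) implies $\Delta_k\approx0$.

Finally, for each $y\in S$,
\begin{align*}
\nu_{k+1}(y)&\approx\frac1{n-1}\sum_{m=2}^ng_k(u_{km},\mu_{km}|y)
\approx\sum_{u\in U}\mu_{k1}(u)\,g_k(u,\tau_k|y)\\
&\approx\sum_{u\in U}\tau_k(u)\,g_k(u,\tau_k|y)=\sigma_{k+1}(y).
\end{align*}
The first step is (\ref{lln}) at stage (b). The second has error at most
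$\Delta_k$. The third has error at most $\|\mu_{k1}-\tau_k\|$, by
Lemma~\ref{l-tv}(ii). This closes the induction.
\end{proof}

\section{Proofs for Section~\ref{equi}}\label{app-c}

\begin{proof}[Proof of Proposition~\ref{p-tel}]
Since $s_{t1}=s$ and $V_{\bar t+1}=0$,
\begin{equation}\label{tele}
J_{nt}(s,\pi,\xi)-V_t(s)=\sum_{k=t}^{\bar t}
\E\bigl[f_k(u_{k1},\mu_{k1})+V_{k+1}(s_{k+1,1})-V_k(s_{k1})\bigr].
\end{equation}
By stage (b), we may replace $V_{k+1}(s_{k+1,1})$ in the $k$-th term by its
conditional mean $\sum_yg_k(u_{k1},\mu_{k1}|y)V_{k+1}(y)$. Next replace
$\mu_{k1}$ by $\tau_k$ in both $f_k$ and $g_k$. Since $2|V_{k+1}|\leq C-1$,
Lemma~\ref{l-tv}(ii) shows that this changes the term by at most
$C\,\E\Delta_k$. By (\ref{q-def}), the term has become
\[
\E\bigl[Q_k(s_{k1},x_{k1})-V_k(s_{k1})\bigr].
\]
This is at most zero under any rule, by (\ref{bellman}). It equals zero under
$\chi$, by stage (a) and (\ref{v-def}). Summing over $k$ proves both claims.
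\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
By hypothesis, $d_n=\max_tD(\hat\pi_{n-1,t},\sigma_t)$ tends to zero. Let
$e_n$ be the supremum of $C\sum_{k=t}^{\bar t}\E\Delta_k$ over all $t$ and all
$n$-player plays from period $t$ with $D(\pi,\sigma_t)\leq d_n$.
Theorem~\ref{t-env} gives $e_n\to0$. By Proposition~\ref{p-tel}, for every
period $t$, state $s$, and rule $\xi$,
\[
J_{nt}(s,\hat\pi_{n-1,t},\xi)\leq V_t(s)+e_n
\leq J_{nt}(s,\hat\pi_{n-1,t},\chi)+2e_n.
\]
Thus (\ref{goal}) holds as soon as $2e_n\leq\epsilon$.
\end{proof}

For finite $S$ and state-dependent beliefs, the same proof applies with
$d_n=\max_{t,s}D(\hat\pi_{n-1,t}(s),\sigma_t)$.

\section{Proof for Section~\ref{stat}}\label{app-d}

\begin{proof}[Proof of Theorem~\ref{t-stat}]
Put $B=\bar f/(1-\alpha)$ and $C=1+2B$. The functions $V_k=\alpha^{k-1}V$ and
$Q_k=\alpha^{k-1}Q$ satisfy (\ref{q-def}) to (\ref{bellman}), and
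$|V_k|\leq\alpha^{k-1}B$. Choose $K\geq1$ with $4\alpha^KB\leq\epsilon/2$.

For any rule $\xi$, the difference $J_n^\infty(s,\hat\pi_{n-1},\xi)-V(s)$
equals the sum in (\ref{tele}), taken over $k=1,\ldots,K$, plus the remainder
\[
\E\Bigl[\sum_{k>K}f_k(u_{k1},\mu_{k1})-V_{K+1}(s_{K+1,1})\Bigr].
\]
The remainder is at most $2\alpha^KB$ in absolute value. The $K$ terms are
estimated as in the proof of Proposition~\ref{p-tel}. Let $e_n$ be the
supremum of $C\sum_{k=1}^K\E\Delta_k$ over $s$ and $\xi$. Then
\[
J_n^\infty(s,\hat\pi_{n-1},\xi)\leq V(s)+e_n+2\alpha^KB
\leq J_n^\infty(s,\hat\pi_{n-1},\chi)+2e_n+\epsilon/2.
\]
Theorem~\ref{t-env}, with $t=1$, $\bar t=K$, and
$d_n=D(\hat\pi_{n-1},\sigma)$, shows that $e_n\to0$.
\end{proof}

\end{document}
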